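# Online Nonconvex Min-max Problems: Optimal Dependence on the Condition Number and Its Price in Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

For online nonconvex-strongly-concave min-max optimization, Huang et al. (2023) bound the local Nash equilibrium (NE)-regret by $O((V_1+\kappa^2V_2)/w^2)$, up to a tolerance term. Here $w$ is the window size, $\kappa$ is the condition number, and $V_1,V_2$ measure nonstationarity. Under the same assumptions, we show that for $w\ge\kappa$ the factor $\kappa^2$ can be replaced by $\kappa$, and that this is optimal. We also quantify the cost. If $d$ is the smaller of the two players' dimensions, our algorithm attains the factor $\kappa\min\{\kappa,1+d/\log N\}$ with $N$ oracle queries, for every $N$ above a polynomial threshold. Lower bounds show that this trade-off cannot be improved in general. The algorithm also has regret $O(T/w)$ with no dependence on $\kappa$, the dimension or the variation. It obtains these gains by leaving sharp minima uphill, and we prove that learners confined to low loss values cannot avoid $\kappa^2$.

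## 1 Introduction

Online optimization models decisions that must be made before the loss is known. In its min-max form, two players face a changing payoff, as in time-varying games and online robust learning. Much of the theory concerns convex-concave payoffs. Huang et al. (2023) introduced the nonconvex-strongly-concave setting, the local NE-regret, and the algorithm TSODA. Their main theorem states that, for a tolerance $\delta>0$, the regret is at most

$$\frac3{w^2}\Big(T\delta^2+V_1+\frac{\kappa^2w^2}{(w-1)^2}V_2\Big).\tag{1}$$

The leading term of their iteration bound is $O(\kappa^3\ell MwT/\delta^2)$, where $\ell$ is the smoothness constant and $M$ bounds the losses.

The rate $T/w^2$ is optimal already for minimization. That fact says nothing about $\kappa^2V_2$, the one term of (1) that comes from the second player. Two questions remain.

First, *is the factor $\kappa^2$ necessary?* It does not come from optimization error, so a faster inner solver does not remove it. It describes how a stationary point reacts when the next loss moves the inner maximizer.

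Second, *if some stationary points react less, how hard is it to find one?* The learner must protect itself against all possible movements of the maximizer at once.

### 1.1 Our contributions

Let $m$ and $n$ be the dimensions of the two players, and let $d=\min\{m,n\}$.

- We propose Time-Smoothed Ascent with Probing (TSAP). It always satisfies (1). For $w\ge\kappa$ and any integer $1\le p\le d$, it reduces $\kappa^2$ to $O(p\kappa)$, with a number of queries that is $e^{O(d/p)}$ times a polynomial. In particular, polynomially many queries give the factor $\kappa\min\{\kappa,m,n\}$.
- TSAP simultaneously has regret at most $T\delta^2/w^2+6\ell MT/w$, whatever the values of $\kappa$, $V_1$ and $V_2$.
- We prove that no learner improves on the factor $\kappa$. We also prove that the trade-off with $N$ queries is tight: in $m$ for deterministic learners, and in $n$ for randomized learners. Corollary 1 gives the exact parameter ranges.
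- The local NE-regret measures stationarity only, and TSAP uses this freedom by moving uphill. We show that a learner that stays in the lower half of the range of the objective must pay $\kappa^2$.

### 1.2 Related Work

**Online Min-max Optimization.** The closest work is Huang et al. (2023). We use their setting, their regret decomposition and their estimate for the movement of the maximizer. We know of no later improvement of (1) in $\kappa$. Zhang et al. (2022) and Vyas & Bullins (2026) study other notions of regret for time-varying games.

**Online Nonconvex Optimization.** Hazan et al. (2017) introduced local regret, and Hallak et al. (2021) introduced sliding-window variation. Our telescoping argument and our use of paired random signs come from the former. Jia et al. (2026) obtain the analogue of the optimal rate $T/w^2$ for bilevel problems, with a lower bound stated in terms of the horizon and the window.

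**Offline Min-max Optimization.** The offline gradient complexity scales as $\sqrt\kappa$ (Lin et al., 2020b; Zhang et al., 2021; Zhang et al., 2026). These results concern the cost of finding some stationary point. They do not control its sensitivity to the next loss.

**Convex Geometry and Sampling.** Brieden et al. (2001) showed that $\sqrt{n/\log n}$ is the best polynomial-time factor for maximizing the Euclidean norm over a convex body given by an oracle. Our trade-off has the same shape, and our primal probes use the covering idea behind their upper bound. Our dual probes use logconcave sampling (Lovász & Vempala, 2006). Their analysis shrinks a sample toward a target point, as in the kernel method of Bubeck et al. (2017).

### 1.3 Notations

Norms are Euclidean. The letters $c,C$ denote positive universal constants, and $O,\Omega,\Theta$ hide only such constants. The notation $\tilde O$ also hides polylogarithmic factors in $\kappa,p,w,T,\ell M/\delta^2$ and the inverse failure probability.

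## 2 Problem Setup

The learner knows a nonempty compact convex set $\mathcal Y\subset\mathbb R^n$. In round $t=1,\dots,T$ it plays $(x_t,y_t)\in\mathbb R^m\times\mathcal Y$ and then receives $f_t:\mathbb R^m\times\mathbb R^n\to\mathbb R$. We adopt the assumptions of Huang et al. (2023), with known constants.

**Assumption 1** (Smoothness). *Each $\nabla f_t$ is $\ell$-Lipschitz.*

**Assumption 2** (Strong Concavity). *Each $f_t(x,\cdot)$ is $\mu$-strongly concave. We write $\kappa=\ell/\mu$.*

**Assumption 3** (Boundedness). *$|f_t|\le M$ on $\mathbb R^m\times\mathcal Y$.*

A *query* returns the value and gradient of one previously received loss at one point. A learner has *budget* $N$ if it makes at most $N$ queries in total. Other computation is not counted.

## 3 How to Measure the Performance?

### 3.1 Local NE-Regret

Fix $w\ge2$, set $f_t\equiv0$ for $t\le0$, and let

$$F_t=\frac1w\sum_{s=t-w+1}^tf_s,\qquad \Phi_t(x)=\max_{y\in\mathcal Y}F_t(x,y),\qquad \ell_t=\frac{\min\{t,w\}}w\,\ell .$$

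For $t\ge1$, the function $F_t$ is $\ell_t$-smooth and $(\ell_t/\kappa)$-strongly concave in $y$. Its maximizer $y_t^*(x)$ is unique, and $\nabla\Phi_t(x)=\nabla_xF_t(x,y_t^*(x))$ (Lin et al., 2020a, Lemma 4.3).

**Definition 1** (Huang et al., 2023). *The local NE-regret is $\mathfrak R=\sum_{t=1}^T\|\nabla\Phi_t(x_t)\|^2$.*

The regret does not involve $y_t$, so we specify only $x_t$.

### 3.2 Variability of Environment

**Definition 2** (Huang et al., 2023). *Let $V_1=\sum_{t=1}^Ta_t^2$ and $V_2=\sum_{t=2}^Tb_t^2$, where*

$$a_t=\sup_x\|\nabla_xf_t(x,y_t^*(x))-\nabla_xf_{t-w}(x,y_t^*(x))\|,$$

$$b_t=\sup_x\|\nabla_yf_t(x,y_t^*(x))-\nabla_yf_{t-w}(x,y_{t-1}^*(x))\|.$$

We omit $b_1$ because $y_0^*$ is undefined. For $B>0$, let $\mathcal F(B)$ be the class of sequences that satisfy Assumptions 1–3 and $V_1+\kappa V_2\le B$. On this class, (1) gives $O(\kappa B/w^2)$ for small $\delta$.

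## 4 TSAP: Time-Smoothed Ascent with Probing

### 4.1 Proposed Algorithm

TSAP looks for a stationary point at which $\Phi_t$ curves upward by $O(\ell)$ along a set of test directions. At a general stationary point this curvature can be of order $\kappa\ell$.

Given $\delta>0$ and an integer $p\ge1$, set

$$\varepsilon=\frac{\delta}{240w\sqrt p},\qquad J=\Big\lceil\log_4\Big(1+\frac{\ell M}{\varepsilon^2}\Big)\Big\rceil,\qquad \Lambda=T+\frac{2\ell MT}{w\varepsilon^2}.$$

In round $t$, write $L=\ell_t$, $\rho_j=2^j\varepsilon/L$ and $\gamma_j=18L\rho_j^2$ for $0\le j\le J$.

Let $g(x)=\nabla_xF_t(x,\hat y)$, where $\hat y$ results from $\lceil\sqrt\kappa\ln(1+8\kappa\ell M/\varepsilon^2)\rceil$ accelerated projected ascent steps on $F_t(x,\cdot)$, started at a fixed point of $\mathcal Y$. Appendix A.1 verifies that

$$\|g(x)-\nabla\Phi_t(x)\|\le\varepsilon.\tag{2}$$

A unit vector $v\in\mathbb R^m$ *passes at $x$* if

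$$\langle g(x+\rho_jv),v\rangle\le7L\rho_j\quad\text{for all }0\le j\le J.\tag{3}$$

The set $\mathcal E$ of test directions is chosen by one of three rules.

- **No probes** ($p=1$). Take $\mathcal E=\emptyset$.
- **Primal probes** ($p\le m$). Split the coordinates of $\mathbb R^m$ into $p$ blocks of size at most $\lceil m/p\rceil$. For each block, take a $1$-net of its unit sphere with at most $3^{\lceil m/p\rceil}$ points. Let $\mathcal E$ be the union of the nets.
- **Dual probes** ($p\le n$, failure probability $\zeta\in(0,1/2]$). Let $\beta=e^{-2n/p}/(\kappa p)$ and $S=\lceil(4/\beta)\ln(\Lambda/\zeta)\rceil$. Let $\pi_j$ be the law on $\mathcal Y$ with density proportional to $\exp(nF_t(x,y)/\gamma_j)$, relative to Lebesgue measure on the affine hull of $\mathcal Y$. For each $j$, run the sampler of Fact 2 (Appendix A.1) for $\pi_j$ independently $S$ times, with accuracy $\beta/2$. For each output $z$ with $\nabla_xF_t(x,z)\ne0$, put $\pm\nabla_xF_t(x,z)/\|\nabla_xF_t(x,z)\|$ in $\mathcal E$.

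The first two rules are deterministic and use only gradients.

**Algorithm 1** (TSAP). Choose any $x_1$. In each round $t$:

1. Play $x_t$, receive $f_t$, and set $x\leftarrow x_t$.
2. If $\|g(x)\|>3\varepsilon$, set $x\leftarrow x+g(x)/L$ and repeat Step 2.
3. Form $\mathcal E$ at $x$. If some $v\in\mathcal E$ violates (3) at some radius $\rho_j$, set $x\leftarrow x+2\rho_jv$ and return to Step 2.
4. Otherwise, stop and set $x_{t+1}\leftarrow x$.

### 4.2 Theoretical Guarantees

**Theorem 1** (Local NE-Regret). *Under Assumptions 1–3, TSAP has the following guarantees.*

*(a) With any rule, $\mathfrak R$ is at most (1).*

*(b) With any rule, $\mathfrak R\le T\delta^2/w^2+6\ell MT/w$.*

*(c) With primal probes,*

$$\mathfrak R\le\frac2{w^2}\Big(T\delta^2+V_1+C\,p\kappa\Big(1+\frac\kappa w\Big)V_2\Big),$$

*where $C=12800$ suffices. With dual probes, the same bound holds with probability at least $1-\zeta$.*

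**Theorem 2** (Iteration Bound). *The total number of evaluations of the functions $F_t$ and their gradients is*

$$\tau=\tilde O\Big(\sqrt\kappa\,Q\,\Big(T+\frac{p\,\ell MwT}{\delta^2}\Big)\Big).$$

*Here $Q=1$ without probes, $Q=p\,3^{\lceil m/p\rceil}$ with primal probes, and $Q=\kappa\,n^{O(1)}e^{2n/p}$ with dual probes. The number of queries is at most $w\tau$.*

**Comparison to TSODA.** For $w\ge\kappa$, and up to constants and logarithms, the guarantees are as follows.

| Method | Factor on $V_2/w^2$ in the regret | Factor on $\ell MwT/\delta^2$ in $\tau$ |
|---|---|---|
| TSODA | $\kappa^2$ | $\kappa^3$ |
| No probes | $\kappa^2$ | $\sqrt\kappa$ |
| Primal, $p=m$ | $m\kappa$ | $m^2\sqrt\kappa$ |
| Dual, $p=n$ | $n\kappa$ | $n^{O(1)}\kappa^{3/2}$ |
| Primal, $p=1$ | $\kappa$ | $3^m\sqrt\kappa$ |

If either player has bounded dimension, both the regret and the cost improve, however large the other dimension is.

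**Short Windows.** At the natural scale $V_2=\Theta(\ell MT)$, bound (1) improves on the trivial $O(\ell MT)$ only when $w$ exceeds the order of $\kappa$. Part (b) removes this requirement in every dimension, without probes.

**Role of the Stopping Test.** Parts (a) and (c) use only the tests in Steps 2 and 3. These tests can therefore also certify the output of a descent method when the minimum it finds is flat.

## 5 Lower Bounds

Throughout this section, $T\ge2w$ and $\kappa\ge4$. Each theorem asserts that there is a set $\mathcal Y$ such that every learner of the stated kind has the stated regret on some fixed sequence of losses. Expectations are over the learner's randomness.

**Theorem 3** (Unlimited Queries). *For all $m,n\ge1$, every learner has*

$$\mathbb E\,\mathfrak R\ge c\min\{B/w^2,\ \ell MT/w\}$$

*on some sequence in $\mathcal F(B)$.*

**Theorem 4** (Limited Queries). *Let $N\ge T$. Let $q,k$ be integers with $12\le q\le\min\{\kappa/7,\sqrt w\}$ and $1\le k\le w/q$, and let $r=\lceil32q\ln N\rceil$. If $m,n\ge kr$, then every deterministic learner with budget $N$ has*

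$$\mathbb E\,\mathfrak R\ge\frac{c\,q}{w^2}\min\{B,\ k\ell MT\}$$

*on some sequence in $\mathcal F(B)$. If also $m\ge kqr$, the same holds for every randomized learner with budget $N$.*

In both constructions $V_1\le B/\sqrt w$, so for large $w$ the regret must be charged to $V_2$.

**Theorem 5** (Learners That Stay Low). *Let $\kappa\ge145$ and $m=n=1$. There is a family of sequences in $\mathcal F(\kappa\ell MT)$ with the following property. If a learner satisfies*

$$\Phi_{t-1}(x_t)\le\tfrac12(\inf\Phi_{t-1}+\sup\Phi_{t-1})\quad\text{for all }t>w\tag{4}$$

*on this family, then $\mathbb E\,\mathfrak R\ge c\,\ell MT\min\{1,\kappa^2/w^2\}$ on one of its members.*

Thus, for $w\ge\kappa$, the order of (1) cannot be improved under the restriction (4).

Let $\mathfrak R^*(B,N)$ be the minimax expected regret on $\mathcal F(B)$ with budget $N$, for the worst $\mathcal Y\subset\mathbb R^n$.

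**Corollary 1** (Minimax Rates).

*(i) If $w\ge\kappa$, then $\mathfrak R^*(B,\infty)=\Theta(\min\{B/w^2,\ell MT/w\})$.*

*(ii) Suppose $w\ge\kappa^2$, $B\le\ell MT$ and $N\ge(d\,\ell MT^2/B)^C$. Then*

$$\mathfrak R^*(B,N)=\Theta\Big(\frac B{w^2}\min\Big\{\kappa,\ 1+\frac d{\ln N}\Big\}\Big).$$

*This holds for deterministic learners when $m\le n$, and for randomized learners when $m\ge\kappa n$.*

*(iii) If $N\ge(\kappa T)^C$ and $d\ge33w^{3/2}\ln N$, then*

$$\mathfrak R^*(\kappa\ell MT,N)=\Theta\big(\ell MT\min\{1/w,\ \kappa^2/w^2\}\big).$$

*Parts (i) and (iii) hold for both deterministic and randomized learners.*

## 6 Proof Overview

### 6.1 Key Ideas in the Proof of Theorem 1

A new loss moves the maximizer by about $b_t/(\mu w)$. Multiplying this distance by $\ell$ and squaring gives the term $\kappa^2b_t^2/w^2$ in (1).

We measure the movement by function value instead. For $w\ge\kappa$, the new maximizer is suboptimal for the old window by only $h=O(b_t^2/(\mu w^2))$. If the $x$-gradient there is much larger than $\sqrt{\ell h}$, then the old $\Phi$ rises steeply in that direction. The probes rule this out, which leaves a squared gradient of order $\ell h=O(\kappa b_t^2/w^2)$, times $p$.

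A net in $\mathbb R^m$ is too large when $m\gg n$. For that case, concavity shows that $y\mapsto\nabla_xF_t(x,y)$ is nearly affine on near-maximizers. The gradient at any near-maximizer is then close to a combination of gradients at typical samples, so it suffices to probe those.

### 6.2 Key Ideas of Theorem 4

The adversary hides a nearly flat direction in $y$ and couples it to a bump in $x$. The loss reveals them only inside a narrow cone in $y$ or on the upper part of the bump. A learner with few queries misses both. A small linear term then moves the maximizer far along the flat direction and exposes the slope of the bump.

## 7 Conclusions

For $w\ge\kappa$, the optimal factor on the dual variation is $\kappa$. With limited queries it ranges from $\kappa$ to $\kappa^2$ according to $d/\log N$. Theorem 5 shows that the smallest local NE-regret and a small loss can be incompatible, which matters when choosing this criterion for an application.

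Our upper bounds hold for all parameters. We have not shown that the intermediate trade-off is tight for all larger $B$, smaller $w$, or other ratios of $m$ to $n$. Stochastic oracles are also left open.

## Appendices

## A Missing Proofs of Section 4

### A.1 Technical Lemmas

We use two known results.

**Fact 1** (Beck, 2017, Theorem 10.42). *Let $\phi$ be $L$-smooth and $(L/\kappa)$-strongly concave. Then $K$ accelerated projected gradient steps from $y^0\in\mathcal Y$ give $\hat y\in\mathcal Y$ with*

$$\max_{\mathcal Y}\phi-\phi(\hat y)\le2e^{-K/\sqrt\kappa}\big(\max_{\mathcal Y}\phi-\phi(y^0)\big).$$

With strong concavity, this gives $\|g(x)-\nabla\Phi_t(x)\|^2\le L^2\|\hat y-y_t^*(x)\|^2\le8\kappa\ell Me^{-K/\sqrt\kappa}$, which proves (2).

**Fact 2** (Lovász & Vempala, 2006, Corollary 1.2 and Theorem 6.1; see also Kook & Vempala, 2024). *Let $U$ be convex on a convex body of diameter at most $R$ in $\mathbb R^n$. Suppose we are given a ball of radius $r_0$ in the body on which $U\le\min U+2$. There is a sampler that uses $(n\log(R/(r_0\eta)))^{O(1)}$ evaluations of $U$. Its rounding stage succeeds with probability at least $1/2$. Given success, its output is within total variation distance $\eta$ of the density proportional to $e^{-U}$.*

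For Lemmas A.1–A.4, fix a round and drop the index $t$. Smoothness gives, for all $x,z\in\mathbb R^m$ and $y\in\mathcal Y$,

$$\Phi(x+z)\ge F(x,y)+\langle\nabla_xF(x,y),z\rangle-\tfrac L2\|z\|^2.\tag{5}$$

Taking $y=y^*(x)$ gives the usual weak convexity inequality

$$\Phi(x+z)\ge\Phi(x)+\langle\nabla\Phi(x),z\rangle-\tfrac L2\|z\|^2.\tag{6}$$

**Lemma A.1.** *Every move of TSAP increases $\Phi$ by at least $\varepsilon^2/L$. A move from $x$ in Step 2 increases it by at least $\frac3{8L}\|\nabla\Phi(x)\|^2$.*

*Proof.* In Step 2, (2) gives $\|\nabla\Phi(x)\|>2\varepsilon$. By (6), the increase is at least

$$\frac{\|\nabla\Phi(x)\|^2-\|g(x)-\nabla\Phi(x)\|^2}{2L}\ge\frac3{8L}\|\nabla\Phi(x)\|^2\ge\frac{\varepsilon^2}L.$$

In Step 3, write $\rho=\rho_j$, so that $\varepsilon\le L\rho$. Then $\|\nabla\Phi(x)\|\le4\varepsilon\le4L\rho$ and $\langle\nabla\Phi(x+\rho v),v\rangle\ge6L\rho$. Applying (6) at $x$ and at $x+\rho v$ gives

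$$\Phi(x+2\rho v)-\Phi(x)\ge(-4-\tfrac12+6-\tfrac12)L\rho^2\ge\varepsilon^2/L.\qquad\square$$

Now fix $x$ with $\|\nabla\Phi(x)\|\le4\varepsilon$. For $y\in\mathcal Y$, define

$$A(y)=\nabla_xF(x,y),\qquad h(y)=\Phi(x)-F(x,y)+\gamma_0.$$

The function $h$ is convex, and $\gamma_0\le h\le\gamma_0+2M\le\gamma_J$. Hence each $y$ has an index $j$ with

$$h(y)\le\gamma_j\le4h(y).\tag{7}$$

Strong concavity gives $L^2\|y-y^*(x)\|^2\le2\kappa L(h(y)-\gamma_0)$. Since $L\gamma_0=18\varepsilon^2$, we obtain

$$\|A(y)\|^2\le32\varepsilon^2+2L^2\|y-y^*(x)\|^2\le4\kappa Lh(y).\tag{8}$$

The next three lemmas replace $\kappa$ in (8) by $O(p)$.

**Lemma A.2.** *If $v$ passes at $x$, then $\langle A(y),v\rangle\le7\sqrt{Lh(y)}$ for every $y\in\mathcal Y$.*

*Proof.* Take $j$ from (7) and let $\rho=\rho_j$. By (2) and (3), $\langle\nabla\Phi(x+\rho v),v\rangle\le8L\rho$. Thus (6), applied at $x+\rho v$, gives $\Phi(x+\rho v)\le\Phi(x)+\frac{17}2L\rho^2$. On the other hand, (5) gives

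$$\Phi(x+\rho v)\ge\Phi(x)-h(y)+\rho\langle A(y),v\rangle-\tfrac L2\rho^2.$$

By (7), $\rho=s\sqrt{h(y)/(18L)}$ for some $s\in[1,2]$. Therefore

$$\langle A(y),v\rangle\le\frac{h(y)}\rho+9L\rho=\sqrt{18Lh(y)}\Big(\frac1s+\frac s2\Big)\le\frac32\sqrt{18Lh(y)}\le7\sqrt{Lh(y)}.\qquad\square$$

**Lemma A.3.** *If all primal probes pass at $x$, then $\|A(y)\|^2\le196\,pLh(y)$ for every $y\in\mathcal Y$.*

*Proof.* Some block of $A(y)$ has norm at least $\|A(y)\|/\sqrt p$. Two unit vectors at distance at most $1$ have inner product at least $1/2$. So some probe $v$ has $\langle A(y),v\rangle\ge\|A(y)\|/(2\sqrt p)$. Apply Lemma A.2. $\square$

Call $z\in\mathcal Y$ *good* if $A(z)=0$ or both vectors $\pm A(z)/\|A(z)\|$ pass at $x$. Otherwise call it *bad*. Since $g$ is deterministic, this depends only on $F$ and $x$.

**Lemma A.4.** *If $\pi_j(\mathrm{bad})\le\beta$ for all $j$, then $\|A(y)\|^2\le3200\,pLh(y)$ for every $y\in\mathcal Y$.*

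*Proof.* Fix $y$, take $j$ from (7), and write $\gamma=\gamma_j$ and $\pi=\pi_j\propto e^{-nh/\gamma}$. Let $Y\sim\pi$ and $Z=(1-s)Y+sy$ for $s\in(0,1)$.

*Step 1: comparing $Y$ and $Z$.* Let $n'\le n$ be the dimension of $\mathcal Y$. The density of the law of $Z$ relative to $\pi$, evaluated at $Z$, is

$$(1-s)^{-n'}\exp\big(n(h(Z)-h(Y))/\gamma\big).\tag{9}$$

The expected logarithm of (9) is a relative entropy, so it is nonnegative. Hence

$$\mathbb Eh(Y)-\mathbb Eh(Z)\le-\gamma\ln(1-s).\tag{10}$$

By convexity, the left side is at least $s(\mathbb Eh(Y)-h(y))$. Dividing by $s$ and letting $s\to0$ gives $\mathbb Eh(Y)\le h(y)+\gamma\le2\gamma$, an estimate familiar from simulated annealing (Kalai & Vempala, 2006). Convexity then also gives $\mathbb Eh(Z)\le2\gamma$.

From now on, let $s=1/(2p)$, so that $-\ln(1-s)\le2s$. Since $h(Z)-h(Y)\le s\gamma$, the ratio (9) is at most $e^{3ns}\le e^{2n/p}$. Each of $Y$ and $Z$ is therefore bad with probability at most $1/(\kappa p)$.

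*Step 2: correlation with samples.* Let $a=\|A(y)\|$. Suppose $z$ is good and $A(z)\ne0$. Lemma A.2, applied both at $z$ and at $y$ with $v=\pm A(z)/\|A(z)\|$, gives

$$|\langle A(y),A(z)\rangle|\le49L\sqrt{h(y)h(z)}.$$

This is trivial if $A(z)=0$. On the bad set we use Cauchy–Schwarz and (8). For $W\in\{Y,Z\}$, we get

$$\mathbb E|\langle A(y),A(W)\rangle|\le49\sqrt2\,L\gamma+a\sqrt{\frac{8\kappa L\gamma}{\kappa p}}\le70L\gamma+4a\sqrt{sL\gamma}.\tag{11}$$

*Step 3: $A$ is nearly affine.* Keep the laws of $Y$ and $Z$ fixed, and define for $x'\in\mathbb R^m$

$$D(x')=\mathbb E\big[F(x',Z)-(1-s)F(x',Y)-sF(x',y)\big].$$

This function is $2L$-smooth, and it is nonnegative by concavity. Evaluating it after a gradient step of size $1/(2L)$ shows that $\|\nabla D(x)\|^2\le4LD(x)$. By (10) and $h\ge0$,

$$D(x)=(1-s)\mathbb Eh(Y)+sh(y)-\mathbb Eh(Z)\le3s\gamma.$$

Consequently,

$$\|\mathbb EA(Z)-(1-s)\mathbb EA(Y)-sA(y)\|\le4\sqrt{sL\gamma}.$$

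Taking the inner product with $A(y)$ and using (11) twice gives $sa^2\le140L\gamma+12a\sqrt{sL\gamma}$. This implies $a\le20\sqrt{L\gamma/s}$. Thus $a^2\le800pL\gamma\le3200pLh(y)$. $\square$

The first estimate in the next lemma is Lemma B.2 of Huang et al. (2023), adapted to cover the initial rounds.

**Lemma A.5.** *Let $t\ge2$, $x\in\mathbb R^m$, $L=\ell_{t-1}$, $y^-=y_{t-1}^*(x)$, $y^+=y_t^*(x)$ and $\Delta=\|y^+-y^-\|$. Then*

$$L\Delta\le\frac{\kappa b_t}{w-1},\qquad L\big(\Phi_{t-1}(x)-F_{t-1}(x,y^+)\big)\le\frac{4\kappa}{w^2}\Big(1+\frac\kappa w\Big)b_t^2.$$

*Proof.* Suppress $x$. The two windows share $k=\min\{t-1,w-1\}$ losses with positive index. Optimality of $y^\pm$ and strong concavity of these losses give

$$0\le w\langle\nabla_yF_t(y^+)-\nabla_yF_{t-1}(y^-),y^+-y^-\rangle\le b_t\Delta-k\mu\Delta^2.$$

Since $L/k\le\ell/(w-1)$, the first claim follows.

Next, concavity of $F_{t-1}$ and optimality of $y^+$ give

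$$F_{t-1}(y^-)-F_{t-1}(y^+)\le\langle\nabla_yF_{t-1}(y^+)-\nabla_yF_t(y^+),y^--y^+\rangle\le\frac\Delta w(b_t+L\Delta).$$

The last step uses that $f_{t-w}$ is $L$-smooth: it vanishes if $t\le w$, and $L=\ell$ otherwise. Multiply by $L$ and use $L\Delta\le2\kappa b_t/w$. $\square$

### A.2 Local Regret: Proof of Theorem 1

Set $\Phi_0=0$ and $u=\min\{T,w\}$. We have $\Phi_T\le uM/w$. Also, $|\Phi_t-\Phi_{t-1}|$ is at most $M/w$ for $t\le u$ and at most $2M/w$ afterwards. The total increase over all moves is therefore

$$\sum_{t=1}^T\big(\Phi_t(x_{t+1})-\Phi_t(x_t)\big)=\Phi_T(x_{T+1})+\sum_{t=1}^T\big(\Phi_{t-1}(x_t)-\Phi_t(x_t)\big)\le\frac{2MT}w.\tag{12}$$

Each round terminates by Lemma A.1 and boundedness. By (12), there are at most $2\ell MT/(w\varepsilon^2)$ moves. So Steps 2 and 3 are each executed at most $\Lambda$ times.

**Part (a).** We have $\|\nabla\Phi_1(x_1)\|\le a_1/w$. For $t\ge2$, let $A_t=\nabla_xF_{t-1}(x_t,y_t^*(x_t))$. Then

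$$\|\nabla\Phi_t(x_t)\|\le\|A_t\|+a_t/w.\tag{13}$$

Round $t-1$ stopped at $x_t$, so $\|\nabla\Phi_{t-1}(x_t)\|\le4\varepsilon\le\delta/w$. Smoothness and Lemma A.5 give $\|A_t\|\le\delta/w+\kappa b_t/(w-1)$. Squaring (13) and summing yields (1).

**Part (b).** If $\|\nabla\Phi_t(x_t)\|>4\varepsilon$, round $t$ begins with a move in Step 2. By Lemma A.1 and (12), these rounds contribute at most $\frac{8\ell}3\cdot\frac{2MT}w\le6\ell MT/w$. The other rounds contribute at most $T\delta^2/w^2$.

**Part (c).** With primal probes, Lemma A.3 applies at every stopping point.

With dual probes, condition on the past at an execution of Step 3. Suppose that $\pi_j(\mathrm{bad})>\beta$ for some $j$. By Fact 2, each of the $S$ draws for this $j$ is bad with probability at least $\frac12(\beta-\beta/2)=\beta/4$. A bad draw prevents stopping, so the algorithm stops here with probability at most $e^{-S\beta/4}\le\zeta/\Lambda$. By a union bound, with probability at least $1-\zeta$, Lemma A.4 applies at every stopping point.

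In either case, apply the relevant lemma to round $t-1$ at $y=y_t^*(x_t)$. Together with Lemma A.5, it gives

$$\|A_t\|^2\le3200p\Big(18\varepsilon^2+\frac{4\kappa}{w^2}\Big(1+\frac\kappa w\Big)b_t^2\Big)=\frac{\delta^2+12800\,p\kappa(1+\kappa/w)b_t^2}{w^2}.$$

Squaring (13) and summing completes the proof. $\square$

### A.3 Oracle Queries: Proof of Theorem 2

One evaluation of $g$ costs $\tilde O(\sqrt\kappa)$ evaluations of $\nabla F_t$. One execution of Steps 2 and 3 evaluates $g$ at most $1+(J+1)|\mathcal E|$ times. There are at most $\Lambda=O(T+p\ell MwT/\delta^2)$ executions. This proves the claim for the first two rules.

For dual probes, $|\mathcal E|\le2(J+1)S=\tilde O(\kappa p\,e^{2n/p})$. It remains to bound the cost of one draw. The potential $U=nh/\gamma_j$ has oscillation at most $H=n\ell M/\varepsilon^2$, and it is known up to an additive constant from values of $F_t$.

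If $\mathcal Y$ is a single point, sampling is trivial. Otherwise, by John's theorem, an affine change of coordinates makes $\mathcal Y$ contain a unit ball of its affine hull and have diameter at most $2n$. This needs no queries. Fact 1 supplies a point with $U\le\min U+1$. Shrink the unit ball toward this point by the factor $1/(1+H)$. By convexity, $U\le\min U+2$ on the resulting ball, so Fact 2 applies.

Since $\ln(1/\beta)\le2n+\ln(\kappa p)$, a draw costs $\tilde O(\sqrt\kappa\,n^{O(1)})$ evaluations. Using $p\le n$ gives the stated $Q$. $\square$

## B Missing Proofs of Section 5

### B.1 Supporting Constructions

**Scaling.** We construct losses $\tilde f_t$ on $\mathbb R^m\times\tilde{\mathcal Y}$ and set

$$f_t(x,y)=\alpha\,\tilde f_t\big(x\sqrt{c_x/\alpha},\ y\sqrt{c_y/\alpha}\big),\qquad\mathcal Y=\sqrt{\alpha/c_y}\;\tilde{\mathcal Y}.$$

This multiplies squared $x$-gradients by $\alpha c_x$ and squared $y$-gradients by $\alpha c_y$. It multiplies the strong concavity constant by $c_y$ and the smoothness constant by at most $\max\{c_x,c_y\}$. With suprema over $\mathbb R^m\times\tilde{\mathcal Y}$, Definition 2 gives

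$$V_1\le4\alpha c_x\sum_t\sup\|\nabla_x\tilde f_t\|^2,\qquad V_2\le4\alpha c_y\sum_t\sup\|\nabla_y\tilde f_t\|^2.\tag{14}$$

Below, points are written in the coordinates of $\tilde f_t$. Surplus coordinates of $x$ are ignored. Surplus coordinates $y'$ of $y$ are fixed to zero in $\mathcal Y$ and contribute $-\frac\mu2\|y'\|^2$ to $f_t$.

By averaging, it suffices to bound the expected regret on a random sequence that is independent of the learner's random seed.

**Paired signs.** Let $\xi_1,\xi_3,\dots$ be independent uniform signs, and let $\xi_{2i}=-\xi_{2i-1}$. For $t\ge w$, the window sum $\Xi_t=\sum_{s=t-w+1}^t\xi_s$ satisfies $|\Xi_t|\le2$. For odd $t$, given $x_t$ and the past, $\Xi_t$ takes two equally likely values that differ by $2$. There are at least $T/8$ odd rounds in $(w,T]$.

### B.2 Proof of Theorem 3

Take $\tilde{\mathcal Y}=[-2,2]$, $c_x=\ell/2$, $c_y=\mu/3$, and

$$\tilde f_t(x,y)=\sin(x+y)-2y^2+3w\xi_ty,\qquad\alpha=\min\Big\{\frac M{11w},\ \frac B{87w^2\ell T}\Big\}.$$

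The function $\tilde f_t$ is $3$-strongly concave in $y$, so $f_t$ is $\mu$-strongly concave. The Hessian of $f_t$ has norm at most $c_x+5c_y\le\ell$.

Moreover, $|\tilde f_t|\le11w$, $|\partial_x\tilde f_t|\le1$ and $|\partial_y\tilde f_t|\le8w$. By (14), $V_1\le2\alpha\ell T$ and $\kappa V_2\le86w^2\alpha\ell T$. Thus the sequence lies in $\mathcal F(B)$.

For $t>w$, the maximizer at $x_t$ is the solution of

$$4y-\cos(x_t+y)=3\Xi_t,$$

which has $|y|\le7/4$. The left side has derivative in $[3,5]$. So at an odd round, the two possible maximizers differ by some $s\in[6/5,2]$. For any angle $\omega$,

$$\cos^2\omega+\cos^2(\omega+s)=1+\cos s\,\cos(2\omega+s)\ge\tfrac12.$$

Since $|\Phi_t'|^2=\alpha c_x\cos^2(x_t+y)$ at the played point, each such round contributes at least $\alpha\ell/8$ in expectation. Hence $\mathbb E\,\mathfrak R\ge\alpha\ell T/64$. $\square$

### B.3 Proof of Theorem 4

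**One block.** Let $\theta=q^{-1/2}$. Let $r'=r$ for a deterministic learner and $r'=qr$ for a randomized learner. A *bump* is a smooth function $\phi:\mathbb R^{r'}\to\mathbb R$ with $|\phi|,\|\nabla\phi\|,\|\nabla^2\phi\|\le1$.

For a bump $\phi$ and a unit vector $u\in\mathbb R^r$, let $\Pi=I-uu^\top$ and define

$$\sigma(x,y)=\langle u,y\rangle-\theta\sqrt{\theta^2+\|\Pi y\|^2}+\phi(x),\qquad\psi(s)=\int_0^s\min\{\max\{z,0\},1\}\,dz,$$

$$H_0(y)=-\tfrac{1+2\theta^2}2\|y\|^2,\qquad H_{u,\phi}(x,y)=H_0(y)+\psi(\sigma(x,y)).$$

**Lemma B.1.**

*(i) $H_0$ and $H_{u,\phi}$ are $7$-smooth and $\theta^2$-strongly concave in $y$. For $\|y\|\le1$, each satisfies $|H|\le2$, $\|\nabla_xH\|\le1$ and $\|\nabla_yH\|\le3$.*

*(ii) If $\langle u,y\rangle\le\frac\theta2\|y\|$ and $\phi(x)\le\theta^2/2$, then $H_{u,\phi}=H_0$ near $(x,y)$.*

*(iii) Suppose $|\phi(x)|\le\theta^2/2$ and $\|\nabla\phi(x)\|\ge1/2$. At the maximizer of $H_{u,\phi}(x,y)+2\theta^2\langle u,y\rangle$ over $\|y\|\le1$, we have $\|\nabla_xH_{u,\phi}\|\ge1/16$.*

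*Proof.* (i) The function $\sigma$ is $1$-smooth and concave in $y$, with $\|\nabla_y\sigma\|^2\le1+\theta^2$ and $\|\nabla\sigma\|^2\le3$. The derivative $\psi'$ is $1$-Lipschitz with values in $[0,1]$. Hence $\psi\circ\sigma$ is $4$-smooth, while $H_0$ is $3$-smooth.

With $\sigma=\sigma(x,y)$ and $\sigma'=\sigma(x,y')$, we have

$$\psi(\sigma')\le\psi(\sigma)+\psi'(\sigma)(\sigma'-\sigma)+\tfrac12(\sigma'-\sigma)^2\le\psi(\sigma)+\psi'(\sigma)\langle\nabla_y\sigma,y'-y\rangle+\tfrac{1+\theta^2}2\|y'-y\|^2.$$

Adding $H_0$ proves strong concavity. The remaining bounds follow from the gradient bounds above and from $\sigma\le2$ on the unit ball.

(ii) The first hypothesis implies $\langle u,y\rangle\le\theta\|\Pi y\|/\sqrt3$. Also, $\sqrt{\theta^2+\|\Pi y\|^2}\ge(\theta+\|\Pi y\|)/\sqrt2$. Together with $\phi(x)\le\theta^2/2$, these give $\sigma(x,y)<0$.

(iii) Let $y=su$ with $s=\frac12+\frac{\phi(x)}{2\theta^2}\in[\frac14,\frac34]$. Since $\theta^2\le1/12$, we have $\sigma=s-\theta^2+\phi(x)\in[\frac18,1]$. The $y$-gradient of the objective is $(\sigma-(1+2\theta^2)s+2\theta^2)u=0$, so $y$ is the maximizer. The $x$-gradient there is $\sigma\nabla\phi(x)$. $\square$

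For $u$ uniform on the unit sphere of $\mathbb R^r$ and any fixed $z$, the spherical cap bound (Ball, 1997, Lemma 2.2) gives

$$\mathbb P\big(\langle u,z\rangle>\tfrac\theta2\|z\|\big)\le e^{-r\theta^2/8}\le N^{-4}.\tag{15}$$

**Lemma B.2.** *For each $x^\circ\in\mathbb R^{r'}$ there is a random bump with two properties. For every fixed $x$, $\mathbb P(\phi(x)>\theta^2/2)\le N^{-4}$. The hypotheses of Lemma B.1(iii) hold at $x^\circ$ with probability at least $1-3N^{-4}$. If $r'=qr$, the law of the bump does not depend on $x^\circ$.*

*Proof.* If $r'=r$, draw a uniform unit vector $v$ and set

$$\phi(x)=e^{-\|x-x^\circ-v\|^2/2}-e^{-1/2}.$$

This is a bump with $\phi(x^\circ)=0$ and $\|\nabla\phi(x^\circ)\|=e^{-1/2}>1/2$. If $\langle v,x-x^\circ\rangle\le\frac\theta2\|x-x^\circ\|$, then $\|x-x^\circ-v\|^2\ge1-\theta^2/4$. In that case $\phi(x)\le e^{-1/2}(e^{\theta^2/8}-1)\le\theta^2/2$. Now apply (15).

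If $r'=qr$, draw independent uniform phases $\omega_i\in[0,2\pi)$ and set

$$\phi(x)=\frac1{r'}\sum_{i=1}^{r'}\sin(\sqrt{r'}x_i+\omega_i).$$

This is a bump. At any fixed $x$, Hoeffding's inequality bounds each of the probabilities $\mathbb P(\pm\phi(x)>\theta^2/2)$ by $e^{-r'\theta^4/8}\le N^{-4}$. Also, $\|\nabla\phi(x)\|^2$ is an average of $r'$ independent variables in $[0,1]$ with mean $1/2$. It is below $1/4$ with probability at most $e^{-r'/8}\le N^{-4}$. $\square$

**The sequence.** Use $k$ blocks $(x^{(i)},y^{(i)})\in\mathbb R^{r'}\times\mathbb R^r$, and let $\tilde{\mathcal Y}$ be the product of $k$ unit balls. Divide time into $\lfloor T/(2w)\rfloor$ epochs of length $2w$, followed by any remaining rounds. Start from the sequence $\mathcal I_0$ in which every loss is $\sum_iH_0(y^{(i)})$.

An *attack* on block $i$ in a given epoch makes two changes:

- It replaces $H_0$ by some $H_{u,\phi}$ in block $i$ throughout the epoch.
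- It adds $2w\theta^2\langle u,y^{(i)}\rangle$ to the loss in round $w+i$ of the epoch, called the *attack round*.

We attack every block in every epoch. The number of attacks lies between $kT/(4w)$ and $kT/(2w)$. At an attack round the whole window lies inside the epoch. So block $i$ of the window average is exactly $H_{u,\phi}+2\theta^2\langle u,y^{(i)}\rangle$.

**Admissibility.** Take $c_x=\ell/7$, $c_y=q\mu\le\ell/7$, and

$$\alpha=\frac qw\min\Big\{\frac M4,\ \frac B{89k\ell T}\Big\}.$$

Lemma B.1(i) gives Assumptions 1 and 2. Assumption 3 follows from $|\tilde f_t|\le2k+2w/q\le4w/q$.

We have $\|\nabla_x\tilde f_t\|^2\le k$ in every round. We have $\|\nabla_y\tilde f_t\|^2\le18k+8w^2/q^2$ in attack rounds, and at most $18k$ otherwise. By (14) and $q^2\le w$,

$$V_1\le\alpha\ell kT,\qquad\kappa V_2\le\alpha\ell kT(72q+16w/q)\le88\,\alpha\ell kTw/q.$$

Thus the sequence lies in $\mathcal F(B)$, whichever subset of the attacks is made.

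**Hiding the attacks.** We use a coupling of the kind standard in oracle lower bounds (see, e.g., Carmon et al., 2020). Order the attacks by their rounds $t_1<t_2<\cdots$, and let $\mathcal I_j$ contain the first $j$ of them.

Condition on the learner's seed and on $\mathcal I_{j-1}$, and run the learner on $\mathcal I_{j-1}$. Let $x_j^\circ$ be the relevant block of its action in round $t_j$. Draw $u_j$ uniformly, and draw $\phi_j$ independently from Lemma B.2 for $x_j^\circ$. For a randomized learner, these laws do not depend on $x_j^\circ$. A deterministic learner has no seed. In both cases the final sequence is independent of the seed.

Call attack $j$ *successful* if both of the following hold:

- In the run on $\mathcal I_{j-1}$, every query made before the action of round $t_j$ satisfies the hypotheses of Lemma B.1(ii) in the attacked block.
- The hypotheses of Lemma B.1(iii) hold at $x_j^\circ$.

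By (15) and Lemma B.2, an attack fails with probability at most $(2N+3)N^{-4}$. There are at most $T\le N$ attacks, so all succeed with probability at least $1/2$.

Suppose they all succeed. The linear term of attack $j$ cannot be queried before the action of round $t_j$. Hence the runs on $\mathcal I_{j-1}$ and $\mathcal I_j$ receive the same answers, and agree, up to and including that action. Applying this for $j$ and for all later attacks shows that the run on the final sequence also plays $x_j^\circ$ in the attacked block in round $t_j$.

The maximization separates over blocks. By Lemma B.1(iii), each attack round therefore contributes at least $\alpha c_x/256$. Hence

$$\mathbb E\,\mathfrak R\ge\frac12\cdot\frac{kT}{4w}\cdot\frac{\alpha\ell}{1792}\ge\frac{c\,q}{w^2}\min\{B,\ k\ell MT\}.\qquad\square$$

### B.4 Proof of Theorem 5

Let $\operatorname{clip}$ be the projection onto $[-1,1]$, and let $\chi(s)=\int_0^s\operatorname{clip}(z)\,dz$. Put $q=\kappa/5\ge29$ and $\eta=\min\{1,q/w\}$. Take $\tilde{\mathcal Y}=[-2,2]$, $c_x=c_y=\ell/5$, $\alpha=M/30$, and

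$$\tilde f_t(x,y)=\chi(y+\sin x)-\frac{1+1/q}2y^2+\frac{w\eta}q\xi_ty.$$

This function is $5$-smooth and $(1/q)$-strongly concave in $y$. It satisfies $|\tilde f_t|\le6$, $|\partial_x\tilde f_t|\le1$ and $|\partial_y\tilde f_t|\le6$. By (14), the sequence lies in $\mathcal F(\kappa\ell MT)$.

For $t\ge w$, we can write $\Phi_t=\alpha G_t(s)$ with $s=\sin x$. Let

$$z=\operatorname{clip}\big(\eta\Xi_t+(1+q)s\big),\qquad y=\frac{qz+\eta\Xi_t}{q+1}.$$

Then $|y|<2$ and $\operatorname{clip}(y+s)=z$, so $y$ satisfies the first-order condition. Hence it is the maximizer, and $G_t'(s)=z$.

In particular, $|G_t'|\le1$, and $G_t'(s)=\operatorname{sign}s$ for $|s|\ge0.1$. Therefore

$$|s|-0.2\le G_t(s)-G_t(0)\le|s|.$$

The midpoint of the range of $G_{t-1}$ on $[-1,1]$ is thus at most $G_{t-1}(0)+\frac12$. So (4) forces $|\sin x_t|\le0.7$, and $\cos^2x_t\ge\frac12$.

At an odd round $t>w$, the two possible arguments of $\operatorname{clip}$ differ by $2\eta$. Hence $|z|\ge\eta$ with probability at least $1/2$. The round contributes $\alpha c_xz^2\cos^2x_t$, whose expectation is at least $\alpha\ell\eta^2/20$. Summing over the at least $T/8$ such rounds proves the theorem. $\square$

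### B.5 Proof of Corollary 1

**(i)** For the upper bound, use Theorem 1(b,c) with primal probes, $p=1$ and $\delta^2=\min\{B/T,\ell M\}$. The lower bound is Theorem 3.

**(ii)** Let $\delta^2=B/T$ and $p=\lceil4d/\ln N\rceil\le d$. If $p\ge\kappa$, run TSAP without probes and use Theorem 1(a).

Otherwise use Theorem 1(c), with primal probes in the deterministic case and dual probes in the randomized case. For dual probes, take $\zeta=B/(w\ell MT)$. By Theorem 1(b), the failure event adds at most $7B/w^2$ to the expected regret.

Both $3^{\lceil d/p\rceil}$ and $e^{2d/p}$ are at most $3\sqrt N$. Since $\kappa,w\le T$, all other factors in $w\tau$ are polynomial in $d\,\ell MT^2/B$. So the budget is respected when $C$ is large enough.

For the lower bound, let $q=\lfloor\min\{\kappa/7,\ d/(33\ln N)\}\rfloor$. If $q<12$, the claimed rate is $O(B/w^2)$, and Theorem 3 suffices. Otherwise apply Theorem 4 with $k=1$. Its conditions hold because $q\le\sqrt w$ and $r\le d$, and because $qr\le\kappa n\le m$ in the randomized case.

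**(iii)** The upper bound is Theorem 1(a,b) without probes and with $\delta^2=\ell M$. By Theorem 2, this uses $\tilde O(\sqrt\kappa\,w^2T)\le N$ queries.

For the lower bound, let $q=\lfloor\min\{\kappa/7,\sqrt w\}\rfloor$. If $q<12$, then $\kappa$ or $w$ is bounded by a constant, and Theorem 3 suffices. Otherwise take $k=\lfloor w/q\rfloor$, so that $kqr\le33w^{3/2}\ln N\le d$. Theorem 4 gives

$$\Omega\big(\ell MT\min\{q\kappa/w^2,\ 1/w\}\big).$$

Since $q\kappa=\Omega(\min\{\kappa^2,w\})$, the claim follows. $\square$

## References

- K. Ball. An elementary introduction to modern convex geometry. In *Flavors of Geometry*, 1997.
- A. Beck. *First-Order Methods in Optimization*. SIAM, 2017.
- A. Brieden, P. Gritzmann, R. Kannan, V. Klee, L. Lovász, M. Simonovits. Deterministic and randomized polynomial-time approximation of radii. *Mathematika*, 2001.
- S. Bubeck, Y. T. Lee, R. Eldan. Kernel-based methods for bandit convex optimization. *STOC*, 2017.
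- Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 2020.
- N. Hallak, P. Mertikopoulos, V. Cevher. Regret minimization in stochastic non-convex learning via a proximal-gradient approach. *ICML*, 2021.
- E. Hazan, K. Singh, C. Zhang. Efficient regret minimization in non-convex games. *ICML*, 2017.
- Y. Huang, Y. Cheng, Y. Liang, L. Huang. Online min-max problems with non-convexity and non-stationarity. *TMLR*, 2023.
- T. Jia, H. Wang, C. Chen. Achieving better local regret bound for online non-convex bilevel optimization. arXiv:2602.06457, 2026.
- A. Kalai, S. Vempala. Simulated annealing for convex optimization. *Mathematics of Operations Research*, 2006.
- Y. Kook, S. Vempala. Sampling and integration of logconcave functions by algorithmic diffusion. arXiv:2411.13462, 2024.
- T. Lin, C. Jin, M. Jordan. On gradient descent ascent for nonconvex-concave minimax problems. *ICML*, 2020a.
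- T. Lin, C. Jin, M. Jordan. Near-optimal algorithms for minimax optimization. *COLT*, 2020b.
- L. Lovász, S. Vempala. Fast algorithms for logconcave functions: sampling, rounding, integration and optimization. *FOCS*, 2006.
- A. Vyas, B. Bullins. Online min-max optimization: from individual regrets to cumulative saddle points. arXiv:2602.10565, 2026.
- M. Zhang, Z. Xu, A. M.-C. So. A single-loop method with optimal leading-order oracle complexity for optimization and game stationarity in nonconvex-concave minimax optimization. arXiv:2609.17973, 2026.
- M. Zhang, P. Zhao, H. Luo, Z.-H. Zhou. No-regret learning in time-varying zero-sum games. *ICML*, 2022.
- S. Zhang, J. Yang, C. Guzmán, N. Kiyavash, N. He. The complexity of nonconvex-strongly-concave minimax optimization. *UAI*, 2021.
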